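# The Query Complexity of Discrete Convexity Defined by Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each notion of locality $\mathcal D$ on the integer lattice, Ui defined $\mathcal D$-convex and semistrictly quasi $\mathcal D$-convex functions, whose local minima are global. We ask how many function values are needed to minimize such a function on $\{1,\dots,K\}^n$. For every fixed $n\ge2$, every $\mathcal D$, and both classes, the answer is $\Theta((\log K)^n)$. Thus nested binary search is optimal, even among randomized algorithms. Once $\log K\ge Cn\log n$ for an absolute constant $C$, exponentially many queries in $n$ are needed, even if a query reveals a whole neighborhood. The same results hold for finding a pure Nash equilibrium of a discretely concave potential game with $n$ players and $K$ strategies each.

*Key words:* discrete optimization, quasiconvex function, query complexity, unique sink orientation, potential game

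## 1. Introduction

Discrete convexity turns a local optimality test into a global one. This is so for the discretely-convex functions of Miller [11], the integrally-convex functions of Favati and Tardella [6], and the M$^\natural$-convex and L$^\natural$-convex functions of discrete convex analysis [13]. Ui [14] explained these results together by attaching a notion of convexity to an arbitrary locality $\mathcal D$. His framework also covers discretely concave potential games [15].

A local test certifies a minimizer, but does not find one. On a box of side $K$ in dimension $n$, M$^\natural$-convex and L$^\natural$-convex functions can be minimized with a number of evaluations polynomial in $n$ and $\log K$ [13]. This paper asks whether the convexity attached to a locality is enough for such an algorithm. We show that it is not, whatever the locality. For all $n,K\ge 2$ and all $\mathcal D$, the randomized query complexity $Q$ of minimizing a $\mathcal D$-convex function on $\{1,\dots,K\}^n$ satisfies

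$$
\frac12\left(\frac{\log K}{16\,n\log(50n)}\right)^{n}-1\;\le\;Q\;\le\;\bigl(2\lceil\log K\rceil\bigr)^n .
$$

One family of functions proves the lower bound for all $\mathcal D$. Each of its members has exactly one coordinatewise local minimum on every subbox.

For $K=2$, functions with this property are the completely unimodal functions [16], which induce the acyclic unique sink orientations of the cube. They can be minimized with $e^{O(\sqrt n)}$ expected queries [9]. Baligács, Disser and Mosis [1] recently proved a lower bound of $n^{\Omega(\log n)}$ for queries that reveal edge orientations. Our bound is exponential and holds for queries that reveal values, but it needs large $K$ and says nothing about $K=2$.

The closest results for large $K$ concern Tarski fixed points. Nested binary search finds one with $O((\log K)^n)$ queries [4], and Etessami, Papadimitriou, Rubinstein and Yannakakis [5] proved this optimal for $n=2$. It is not optimal for $n\ge3$ [8], and in the recent lower bound of [3] the exponent grows only logarithmically in $n$. For Ui's classes, all $n$ factors of $\log K$ are necessary.

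We take from [5] the idea of hiding a curve and giving useful directions only on it. Here the curve becomes a chain of $n$ nested random surfaces. Nested search problems, such as the one-permutation discrete contraction of [7], have unique solutions on the slices belonging to one order of the coordinates. We need uniqueness on all boxes, and all directions must come from one objective function. We achieve both by a Vandermonde change of variables followed by minimization over lattice cells. The latter step is related to the construction of unique sink orientations from convex programs [10], and its sign argument comes from oriented matroid programming [2].

## 2. Results

### 2.1. Upper and lower bounds

Let $n,K\ge2$ be integers, $N=\{1,\dots,n\}$, and $X=\{1,\dots,K\}^N$. Logarithms are to base 2. We write $\chi_i$ for the $i$th unit vector and $\|\cdot\|$ for the $\ell_\infty$-norm. For a matrix, $\|\cdot\|$ is the largest absolute row sum.

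Following [14], a *locality* is a set $\mathcal D\subseteq\{-1,0,1\}^N\setminus\{\mathbf 0\}$ with $\mathcal D=-\mathcal D$ that contains $\mathcal D_C=\{\pm\chi_i:i\in N\}$. Let $\mathcal D(x)=x+\mathcal D$, and let $\mathcal R(x,y)$ be the smallest integer box containing $x$ and $y$. For $f:X\to\mathbb R$ and distinct $x,y\in X$, put

$$
f_{\mathcal D}(x;y)=\min\{f(x'):x'\in\mathcal D(x)\cap\mathcal R(x,y)\}.
$$

The function $f$ is *$\mathcal D$-convex* if, for all distinct $x,y\in X$,

$$
f(x)+f(y)\ge f_{\mathcal D}(x;y)+f_{\mathcal D}(y;x). \tag{1}
$$

It is *semistrictly quasi $\mathcal D$-convex* if, whenever $f(x)\ne f(y)$,

$$
\max\{f(x),f(y)\}>\min\{f_{\mathcal D}(x;y),f_{\mathcal D}(y;x)\}. \tag{2}
$$

These are the definitions of [14], restricted to $X$. Clearly (1) implies (2). A *value query* at $x$ returns $f(x)$.

**PROPOSITION 1.** *A semistrictly quasi $\mathcal D$-convex function $f:X\to\mathbb R$ can be minimized deterministically with at most $(2\lceil\log K\rceil)^n$ value queries.*

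*Proof.* As in [14, Proposition 1], $f(y)<f(x)$ implies $f_{\mathcal D}(x;y)<f(x)$. To see this, apply (2) to $x$ and a point of $\mathcal R(x,y)$ that is $\ell_1$-nearest to $x$ among those with value below $f(x)$.

Let $g(t)=\min\{f(x):x(n)=t\}$. Suppose that $g(t')<g(t)$ for some $t'>t$. Applying the preceding fact to minimizers of the two slices gives $g(t+1)<g(t)$. The symmetric statement holds for $t'<t$. Hence a comparison of $g(t)$ and $g(t+1)$ allows us to discard one side. Binary search therefore minimizes $f$ by minimizing at most $2\lceil\log K\rceil$ slices. Each slice inherits (2), so the claim follows by induction on the number of free coordinates. ∎

We call $f:X\to\mathbb R$ *completely unimodal* if

$$
x\ne y,\quad f(y)\le f(x)\quad\Longrightarrow\quad f_{\mathcal D_C}(x;y)<f(x). \tag{3}
$$

Equivalently, the restriction of $f$ to each subbox has exactly one $\mathcal D_C$-local minimum.

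**LEMMA 2.** *Let $f:X\to\mathbb Z$ be completely unimodal. Then, for every locality $\mathcal D$, the function $f$ is semistrictly quasi $\mathcal D$-convex and $2^f$ is $\mathcal D$-convex.*

*Proof.* It suffices to treat $\mathcal D=\mathcal D_C$. The first claim is immediate. For the second, let $x\neq y$ and $f(y)\le f(x)$. If $\|x-y\|_1=1$, then (1) is an equality, so assume $\|x-y\|_1\ge2$.

We claim that $f_{\mathcal D}(y;x)<f(x)$. If some $z\in\mathcal R(x,y)\setminus\{y\}$ has $f(z)\le f(y)$, this follows from (3) for $y$ and $z$. Otherwise, repeated use of (3) gives a strictly descending path from $x$ to $y$ in $\mathcal R(x,y)$, and its last point before $y$ proves the claim. Thus $f_{\mathcal D}(x;y)$ and $f_{\mathcal D}(y;x)$ are both at most $f(x)-1$, and the right side of (1) for $2^f$ is at most $2^{f(x)}$. ∎

Our main result allows stronger queries. For an integer $\rho\ge1$, a *$\rho$-query* at $x\in X$ returns $f(y)$ for all $y\in X$ with $\|y-x\|\le\rho$. A 1-query already reveals the $\mathcal D$-neighborhood of $x$ for every $\mathcal D$.

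**THEOREM 3.** *Let $n\ge2$ and $1\le\rho<K$, and put*

$$
\lambda=\frac{\log(K/\rho)}{16\,n\log(50n)}.
$$

*There is a probability distribution on completely unimodal functions $f:X\to\mathbb Z$, whose values have bit length polynomial in $n$ and $\log K$, with the following property. Every randomized algorithm that makes $q$ $\rho$-queries on average outputs the minimizer of $f$ with probability at most $(q+1)\lambda^{-n}$.*

The proof occupies Sections 2.2–2.4. We define the *randomized query complexity* of a class as the least worst-case expected number of value queries with which one can find a minimizer of each member with probability at least $1/2$.

**COROLLARY 4.** *For every locality $\mathcal D$, the randomized query complexity $Q$ of the $\mathcal D$-convex functions on $X$ satisfies*

$$
\frac12\left(\frac{\log K}{16\,n\log(50n)}\right)^{n}-1\le Q\le(2\lceil\log K\rceil)^n. \tag{4}
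$$

*The same holds for the semistrictly quasi $\mathcal D$-convex functions.*

*Proof.* Use Proposition 1, Lemma 2, and Theorem 3 with $\rho=1$. Queries to $f$ and to $2^f$ give the same information. ∎

In particular:

- For fixed $n$, we have $Q=\Theta((\log K)^n)$.
- If $\log K\ge32n\log(50n)$, then $Q\ge2^{n-1}-1$.
- If $\log K\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, then $Q=(\log K)^{\Theta(n)}$ as $n\to\infty$.

For the quasiconvex class the hard functions have values of polynomial bit length. For the $\mathcal D$-convex class we use $2^f$, and claim no such bound on the values.

### 2.2. Completely unimodal functions from systems of equations

Call an $n\times n$ matrix *flag-positive* if, for each $j$, every $j\times j$ minor of its first $j$ rows is positive. Call a continuous map $\Phi:\mathbb R^N\to\mathbb R^N$ *flag-positive* if, for all $p,z$, there is a flag-positive matrix $M$ with

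$$
\Phi(z)-\Phi(p)=M(z-p). \tag{5}
$$

We rank a point by the first equation of $\Phi=\mathbf 0$ that it violates. Put $v(p)=0$ if $\Phi(p)=\mathbf 0$. Otherwise let $j$ be the least index with $\Phi_j(p)\ne0$, and put

$$
v(p)=n-j+\frac{|\Phi_j(p)|}{1+|\Phi_j(p)|}.
$$

For $x\in\mathbb Z^N$, define

$$
C(x)=x+[0,1]^N,\qquad F(x)=\min_{p\in C(x)}v(p). \tag{6}
$$

The minimum is attained. Indeed, take the largest $k\ge0$ such that $\{\Phi_1=\dots=\Phi_k=0\}$ meets $C(x)$, and, if $k<n$, minimize $|\Phi_{k+1}|$ on this compact intersection.

**LEMMA 5.** *Let $\Phi$ be flag-positive, and assume:*

(G) *for each $j\in N$, every $p\in[1,K+1]^N$ with $\Phi_1(p)=\dots=\Phi_j(p)=0$ has at least $j$ non-integer coordinates.*

*Then $F$ is completely unimodal on $X$. Moreover, if $x\in X$, $p$ minimizes $v$ on $C(x)$, and $j$ is the least index with $\Phi_j(p)\neq0$, then $p$ has exactly $j-1$ non-integer coordinates.*

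*Proof.* Let $x,p,j$ be as in the last sentence, and let $s$ be the sign of $\Phi_j(p)$.

Let $S=\{k_1<\dots<k_j\}\subseteq N$, and let $M$ be flag-positive with rows $M_1,\dots,M_n$. There is a unique vector $g^S$ supported on $S$ with

$$
M_1g^S=\dots=M_{j-1}g^S=0,\qquad M_jg^S=-s. \tag{7}
$$

By Cramer's rule, $g^S(k_l)$ has sign $-s(-1)^{j-l}$. This sign pattern does not depend on $M$.

By (5), the map $(\Phi_1,\dots,\Phi_j)$ is injective on the $j$-dimensional flat $p+\mathbb R^S$. By invariance of domain it is open there. Hence the flat contains points $p'$ arbitrarily close to $p$ with

$$
\Phi_1(p')=\dots=\Phi_{j-1}(p')=0,\qquad 0<s\Phi_j(p')<s\Phi_j(p).
$$

These points satisfy $v(p')<v(p)$. By (5), $p'-p$ has the sign pattern of $g^S$.

Let $I$ be the set of non-integer coordinates of $p$. If $|I|\ge j$, then choosing $S\subseteq I$ gives such a point $p'$ in $C(x)$, a contradiction. So $|I|=j-1$ by (G), which proves the second assertion.

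For $i\notin I$, let $\sigma(i)$ be the sign of $g^{I\cup\{i\}}(i)$. The points $p'$ obtained from $S=I\cup\{i\}$ lie outside $C(x)$. Therefore $p$ lies on the facet of $C(x)$ with outer normal $\sigma(i)\chi_i$, and $p'\in C(x+\sigma(i)\chi_i)$ when $p'$ is close to $p$. Thus

$$
F(x+\sigma(i)\chi_i)<F(x)\qquad(i\notin I). \tag{8}
$$

It also follows that $p$ determines $x$. We have $x(i)=\lfloor p(i)\rfloor$ for $i\in I$, and for $i\notin I$ we have $x(i)=p(i)-1$ or $x(i)=p(i)$ according as $\sigma(i)=1$ or $\sigma(i)=-1$.

We now prove (3). Let $x\ne y$ be points of $X$ with $F(y)\le F(x)$. Let $p$ and $z$ minimize $v$ on $C(x)$ and $C(y)$, respectively. If $\Phi(p)=\mathbf 0$, then $\Phi(z)=\mathbf 0$ and $z=p$ by (5). This is impossible, since (G) puts $p$ in the interior of $C(x)$. So the above discussion applies to $p$. Moreover, $z\ne p$, because $p$ determines $x$.

Take $M$ as in (5). Since $v(z)\le v(p)$, the vector $z-p$ lies in the common kernel of $M_1,\dots,M_{j-1}$, and $-sM_j(z-p)\ge0$. The $n-j+1$ vectors $g^{I\cup\{i\}}$, $i\notin I$, form a basis of this kernel. Write

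$$
z-p=\sum_{i\notin I}\mu_i\,g^{I\cup\{i\}}.
$$

By (7), $\sum\mu_i\ge0$. The $\mu_i$ are not all zero, so some $\mu_i$ is positive. For this $i$ we have $\sigma(i)(z(i)-p(i))>0$. Since $p$ lies on the facet with outer normal $\sigma(i)\chi_i$, we get $\sigma(i)(y(i)-x(i))>0$. Hence $x+\sigma(i)\chi_i\in\mathcal R(x,y)$, and (8) gives (3). ∎

The next lemma supplies flag-positive maps. Let $a_k=k/(5n^2)$, and let $V$ be the Vandermonde matrix with entries $V(i,k)=a_k^{\,i-1}$ for $i,k\in N$.

**LEMMA 6.** *If $B$ is an $n\times n$ matrix with $\|B\|\le1/4$, then $(\mathrm{Id}+B)V$ is flag-positive. Also, $\|V\|\le n$ and $\|V^{-1}\|\le(10n^2)^{n-1}$.*

*Proof.* Take columns $k_1<\dots<k_j$ of $V$. By Newton's interpolation formula they form a product $WR$. Here $R$ is a $j\times j$ upper triangular matrix with positive diagonal, and $W(i,l)$ is the divided difference of $t^{i-1}$ at $a_{k_1},\dots,a_{k_l}$. This divided difference is the sum of all monomials of degree $i-l$ in these nodes. It is $0$ for $i<l$ and $1$ for $i=l$. For $i>l$ it is positive and at most $(\sum_ka_k)^{i-l}\le5^{l-i}$.

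Thus $W$ differs from the first $j$ columns of $\mathrm{Id}$ by a matrix of norm at most $1/4$. The first $j$ rows of $(\mathrm{Id}+B)W$ therefore differ from the $j\times j$ identity by a matrix of norm at most $\frac14+\frac14+\frac1{16}<1$. Their determinant is positive, and so is $\det R$.

The entries of $V$ lie in $[0,1]$. Row $k$ of $V^{-1}$ lists the coefficients of $\prod_{i\ne k}(t-a_i)/(a_k-a_i)$, and the absolute coefficients of each factor sum to at most $10n^2$. ∎

### 2.3. One random equation

Fix an integer $m\ge1$, and put

$$
b=25n,\qquad r_l=b^{m-l}\ \ (0\le l\le m),\qquad h=2b^m,\qquad \Lambda=4n(m+1)h .
$$

For $0\le d\le n-1$ we construct a random function $G(t,u)$ of $t\in\mathbb R$ and $u\in\mathbb R^d$.

We use the standard cover by shifted grids. For $k=0,\dots,2n-1$, the *tiles* of family $k$ are the open cubes

$$
\frac{k\Lambda}{2n}\mathbf 1+\Lambda z+(0,\Lambda)^d\qquad(z\in\mathbb Z^d).
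$$

Let $\delta_T(u)$ be the distance from $u$ to the complement of the tile $T$. When $d=0$, each family has one tile, these $2n$ tiles are regarded as distinct, and $\delta_T=+\infty$.

A point lies in at most $2n$ tiles. Each of its coordinates is at distance less than $\Lambda/(4n)$ from the walls of at most one family. Hence

$$
\text{every $u$ has }\delta_T(u)\ge(m+1)h\text{ for at least $n$ tiles $T$.} \tag{9}
$$

Give each tile $m$ independent uniform bits $\xi_{T,1},\dots,\xi_{T,m}\in\{0,1\}$. Writing $[t]=\min\{1,\max\{0,t\}\}$, define

$$
\alpha_l(\tau)=\left[\frac{r_{l-1}-|\tau|}{r_{l-1}-r_l}\right],\qquad
\beta_{T,l}(u)=\left[\frac{\delta_T(u)}h-l\right],
$$

$$
H(\tau,u)=\tau+\sum_{l=1}^m6r_l\sum_T\xi_{T,l}\min\{\alpha_l(\tau),\beta_{T,l}(u)\}.
$$

The double sum has three properties.

- It lies between $0$ and $12n\sum_{l=1}^m r_l\le b^m/2$.
- It is $\frac12$-Lipschitz in $\tau$. Indeed, only one $\alpha_l$ varies at a time, and $12nr_l/(r_{l-1}-r_l)=12n/(b-1)\le\frac12$.
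- It is $\frac14$-Lipschitz in $u$. Indeed, for fixed $l$ the terms of the inner sum from one family are nonnegative and $(1/h)$-Lipschitz, with disjoint supports. So the Lipschitz constant is at most $(b^m/2)/h=\frac14$.

Thus $H(\cdot,u)$ is an increasing bijection of $\mathbb R$. Let $G(\cdot,u)$ be its inverse. Then $G$ is continuous and piecewise affine. By the Lipschitz bounds, for any two points there are $\gamma>0$ and $\nu\in\mathbb R^d$ with $\|\nu\|_1\le\frac14$ such that

$$
G(t',u')-G(t,u)=\gamma\bigl(t'-t+\langle\nu,u'-u\rangle\bigr). \tag{10}
$$

Put

$$
c_l(u)=\sum_{k=1}^l6r_k\sum_T\xi_{T,k}\,\beta_{T,k}(u).
$$

Then $H(\pm r_l,u)=c_l(u)\pm r_l$, so $c_l$ is $\frac14$-Lipschitz. Also, $\alpha_k(\tau)=0$ when $k>l$ and $|\tau|\ge r_l$. This gives the following property.

(L) If $|t-c_l(u)|\ge r_l$, then $|G(t,u)|\ge r_l$, and $G(t,u)$ is determined by the bits $\xi_{T,k}$ with $k\le l$ and $\beta_{T,k}(u)>0$.

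A *probe* at $(t_0,u_0)$ performs the following step for $l=1,\dots,m$ in turn:

> Read $\xi_{T,l}$ for all tiles $T$ with $\delta_T(u_0)>lh-1$. Compute $c_l(u_0)$. If $|t_0-c_l(u_0)|\ge3r_l$, abort the probe.

A tile is *complete* once all its $m$ bits have been read. A point $u$ is *solved* if it lies in at least $n$ complete tiles.

**LEMMA 7.** *Consider a probe at $(t_0,u_0)$, and let $\|(t,u)-(t_0,u_0)\|\le1$.*

(i) *The bits read by the probe determine $G(t,u)$. If $G(t,u)=0$, then $u$ is solved after the probe.*

(ii) *If the bits not read before the probe are independent and uniform, then the probe reads at most $8n$ of them in expectation.*

*Proof.* (i) Step $l$ reads every bit $\xi_{T,l}$ with $\beta_{T,l}(u)>0$. If the probe is aborted at step $l$, then

$$
|t-c_l(u)|\ge3r_l-1-\tfrac14\ge r_l .
$$

By (L), $G(t,u)$ is then determined and nonzero. If the probe is never aborted, it reads all bits that enter $H(\cdot,u)$. In that case it also completes every tile with $\delta_T(u)\ge(m+1)h$, so $u$ is solved by (9).

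(ii) Only the tiles containing $u_0$ are read, and there are at most $2n$ of them. Call a bit $\xi_{T,l}$ *full* if $\beta_{T,l}(u_0)=1$. A bit that is read and is not full satisfies $lh-1<\delta_T(u_0)<(l+1)h$. This leaves at most two values of $l$ for each tile, and hence at most $4n$ such bits.

Suppose that step $l$ reads a new full bit. With all other bits fixed, its two values give values of $c_l(u_0)$ that differ by $6r_l$. At least one of them aborts the probe. So each such step is the last with conditional probability at least $1/2$, and the expected number of such steps is at most 2. Each reads at most $2n$ bits. ∎

### 2.4. Proof of Theorem 3

If $\lambda<1$, the function $f(x)=\sum_ix(i)$ suffices. So assume $\lambda\ge1$, and put $m=\lfloor16\lambda\rfloor-3$. Then $m\ge8\lambda$. Since $10n^2\Lambda=80n^3(m+1)b^m\le(50n)^{m+3}$, we also have

$$
(10n^2\Lambda)^n\le K/\rho. \tag{11}
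$$

*Step 1: the map.* For each $j\in N$, let $G_j$ be an independent copy of $G$ with $d=n-j$. Its tiles, bits and probes are said to have *level* $j$. Define $o\in\mathbb R^N$ by $o(k)=\lfloor K/2\rfloor+\varepsilon^k$, where $\varepsilon\in(0,1)$ is chosen in Step 2. Put

$$
w(p)=\frac{V(p-o)}{2n\rho},\qquad
\Phi_j(p)=G_j\bigl(\Lambda^{1-j}w_j(p),\ \Lambda^{1-j}(w_{j+1}(p),\dots,w_n(p))\bigr).
$$

By (10), equation (5) holds with $M=\Gamma(\mathrm{Id}+B)V$, where $\Gamma$ is diagonal with positive entries and $\|B\|\le1/4$. By Lemma 6, $\Phi$ is flag-positive.

The equation $G(t,u)=0$ means $t=H(0,u)$, and this number lies in $[0,b^m/2]$. Solving for $w_n,w_{n-1},\dots,w_1$ in turn gives a zero $p^*$ of $\Phi$ with $\|w(p^*)\|\le\Lambda^{n-1}b^m/2$. By Lemma 6 and (11),

$$
\|p^*-o\|\le n\rho\,b^m(10n^2\Lambda)^{n-1}\le K/640 .
$$

Hence $p^*\in C(x^*)$ for some $x^*\in X$, and $F(x^*)=0$.

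*Step 2: genericity and integer values.* Call a rational number *short* if its bit length is bounded by a polynomial in $n$ and $\log K$ that does not depend on the random bits.

As a function of $p-o\in[-K,K]^N$, the map $\Phi$ does not depend on $\varepsilon$. This cube is a finite union of full-dimensional polyhedra, on each of which

$$
\Phi(p)=A(p-o)+e
$$

with $A$ and $e$ having short entries. Indeed, each relevant affine piece of $H$ is a sum of at most $2nm+1$ affine functions with short coefficients, and the corresponding piece of $G$ is obtained by solving for $\tau$. By (5), applied inside the polyhedron, any $j$ columns of the first $j$ rows of $A$ are linearly independent.

Suppose that (G) fails for $p$ and $j$, so that the set $I$ of non-integer coordinates of $p$ has $|I|<j$. Take a piece containing $p-o$. Some nontrivial combination of the first $j$ rows of $A$, with short coefficients, vanishes on the columns in $I$. It does not vanish on all columns. The same combination of the equations $\Phi_1(p)=\dots=\Phi_j(p)=0$ involves only integer coordinates of $p$. It is therefore a nontrivial polynomial equation in $\varepsilon$, of degree at most $n$, with short coefficients.

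The nonzero roots of all such equations exceed $2^{-P}$ in absolute value, for an integer $P$ polynomial in $n$ and $\log K$. We take $\varepsilon=2^{-P}$. Then (G) holds for every choice of the bits. By Lemma 5, $F$ is completely unimodal on $X$, and so $x^*$ is its unique minimizer.

Let $x\in X\setminus\{x^*\}$, and let $p$ minimize $v$ on $C(x)$. By the second assertion of Lemma 5, $p$ has $n-j+1$ integer coordinates and satisfies the first $j-1$ equations of an affine piece, where $j$ is the least index with $\Phi_j(p)\ne0$. This is a nonsingular linear system with short coefficients, so $F(x)$ is short. Let $L$ be a short integer, independent of the bits, that bounds the denominators of all these values. Put

$$
f=\lfloor L^2F\rfloor .
$$

Distinct values of $F$ differ by at least $L^{-2}$, so $f$ orders $X$ exactly as $F$ does. Thus $f$ is completely unimodal and has short integer values. Its law is the distribution in the theorem.

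*Step 3: simulating the queries.* Take any algorithm, and let it make one additional query at its output. We answer a query at $x$ as follows. First make a level-1 probe at $w(x)$. Then, for $j=1,\dots,n$ in turn, repeat the following as long as possible:

> Choose, by a fixed rule, a solved point $u\in\mathbb R^{n-j}$ of level $j$ at distance at least $\Lambda$ from all earlier *anchors* of level $j$. Declare $u$ an anchor of level $j$. If $j<n$, make a level-$(j+1)$ probe at $u/\Lambda$.

Anchors and read bits are kept from one query to the next. No tile contains two anchors of its level, and only finitely many tiles are complete, so the procedure terminates.

We claim that the bits read now determine $v(p)$ whenever $\|p-x\|\le\rho+1$. For such $p$ we have $\|w(p)-w(x)\|\le1$, because $\|V\|\le n$. So the argument of $G_1$ in $\Phi_1(p)$ is within distance 1 of a level-1 probe.

Suppose that the argument of $G_j$ in $\Phi_j(p)$ is within distance 1 of a level-$j$ probe. By Lemma 7(i), $\Phi_j(p)$ is determined. If it is zero, the point

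$$
u=\Lambda^{1-j}(w_{j+1}(p),\dots,w_n(p))
$$

is solved, and hence is within distance $\Lambda$ of a level-$j$ anchor. For $j<n$, the argument of $G_{j+1}$ is $u/\Lambda$, which is then within distance 1 of a level-$(j+1)$ probe. By induction, the components of $\Phi(p)$ are determined up to and including the first nonzero one. This proves the claim.

By (6), the answer to the $\rho$-query at $x$ is a function of the bits read. The same induction, applied to $p^*$, shows that after a query at $x^*$ there is an anchor of level $n$.

*Step 4: counting.* Every choice in the simulation depends only on the bits already read and on the algorithm's own randomness. Hence the unread bits remain independent and uniform throughout.

Let $P_j$ be the total number of level-$j$ probes, and let $P_{n+1}$ be the number of level-$n$ anchors. Thus $P_{j+1}$ is the number of level-$j$ anchors for every $j\in N$. Let $R_j$ be the number of distinct level-$j$ bits read. Summing Lemma 7(ii) over the probes gives

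$$
\mathbb E R_j\le8n\,\mathbb E P_j .
$$

Each level-$j$ anchor lies in at least $n$ complete tiles, each of which has $m$ bits, and different anchors share no tile. Hence $nmP_{j+1}\le R_j$. It follows that

$$
\mathbb EP_{j+1}\le\frac8m\,\mathbb EP_j\le\lambda^{-1}\,\mathbb EP_j .
$$

We have $\mathbb EP_1=q+1$, and $P_{n+1}\ge1$ whenever the output is $x^*$. The probability of success is therefore at most $\mathbb EP_{n+1}\le(q+1)\lambda^{-n}$. ∎

## 3. Examples

### 3.1. Discretely concave potential games

Consider a game with player set $N$, strategy sets $\{1,\dots,K\}$, and payoffs $g_i:X\to\mathbb R$. A function $\pi:X\to\mathbb R$ is a *potential* if $g_i(x)-g_i(y)=\pi(x)-\pi(y)$ whenever $x$ and $y$ differ only in coordinate $i$. The game is *discretely concave* [14, 15] if $f=-\pi$ satisfies, for all $x,y\in X$ with $\|x-y\|_1=2$,

$$
\min\{f(z):\|z-x\|_1=\|z-y\|_1=1\}\le\max\{f(x),f(y)\}, \tag{12}
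$$

with strict inequality when $f(x)\ne f(y)$. A *payoff query* at $x$ returns $(g_i(x))_{i\in N}$.

**PROPOSITION 8.** *Finding a pure Nash equilibrium of a discretely concave potential game on $X$, with probability at least $1/2$, requires in the worst case at least*

$$
\frac12\left(\frac{\log K}{16\,n\log(50n)}\right)^n-1
$$

*payoff queries in expectation. This holds even if all players have the same payoff function and the pure equilibrium is unique. Conversely, $(n+1)(2\lceil\log K\rceil)^n$ payoff queries suffice deterministically.*

*Proof.* Take $f$ from Theorem 3 with $\rho=1$, and put $g_i=\pi=-f$. Condition (3) implies (12) with strict inequality. A pure equilibrium is a $\mathcal D_C$-local minimum of $f$, so the minimizer of $f$ is the only one. This proves the lower bound.

By [14, Proposition 2], condition (12) implies that $f$ is semistrictly quasi $\mathcal D_C$-convex. The proof there uses only points of $\mathcal R(x,y)$, so it applies on $X$. For a fixed $x^0$, the difference $\pi(x)-\pi(x^0)$ can be computed with $n+1$ payoff queries by changing one coordinate at a time. Proposition 1 then finds a maximizer of $\pi$, which is an equilibrium. ∎

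### 3.2. M$^\natural$-convex, L$^\natural$-convex, and integrally-convex functions

Let $\mathcal D_M=\mathcal D_C\cup\{\chi_i-\chi_j:i\ne j\}$, and let $\mathcal D_L$ consist of the nonzero $\{0,1\}$-vectors and their negatives. Ui [14] showed that M$^\natural$-convex functions are $\mathcal D_M$-convex and that L$^\natural$-convex functions are $\mathcal D_L$-convex. The two smaller classes can be minimized on $X$ with a number of value queries polynomial in $n$ and $\log K$ [13, Chapter 10]. By Corollary 4, the two larger classes cannot, although they obey the same local optimality criteria.

Similarly, integrally-convex functions are semistrictly quasi $\mathcal D_A$-convex for $\mathcal D_A=\{-1,0,1\}^N\setminus\{\mathbf 0\}$ [14]. For fixed $n$, they can be minimized with $O(\log K)$ queries by a scaling method [12], whereas the larger class needs $\Theta((\log K)^n)$.

These gaps do not come from the cost of inspecting a neighborhood. By Theorem 3, the order $(\log K)^n$ remains necessary for fixed $n$ even if each query reveals the function on a cube of radius $\lfloor\sqrt K\rfloor$.
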